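\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Grad}{\operatorname{Grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{On Normal Fields and Boundary Control Spaces\\ for Rough Domains.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
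Picard, Trostorff and Waurick replace $L_2(\partial\Omega)$ in boundary control problems by a space $U$ built from a bounded vector field with bounded divergence, which is assumed to satisfy a positivity condition. We show that an open set $\Omega\subseteq\R^n$, $n\geq2$, carries such a field if and only if a Wiener type condition holds. In this case the field can be chosen such that its normal trace is surface measure, with a bounded weight, on a boundary set of arbitrarily small area. Then $U$ is the corresponding $L_2$-space, provided the functions continuous up to the boundary are dense in $H^1(\Omega)$. This covers all planar Jordan domains, whereas for $n\geq3$ some star-shaped domains carry no such field. The main step holds for every open set: zero boundary values in $W^{1,1}(\Omega)$ can be tested on compact boundary sets of finite area.
\end{abstract}

{\footnotesize\noindent\textbf{Keywords and phrases:} boundary data spaces, boundary control, normal traces, Hausdorff measure, Wiener criterion

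\noindent\textbf{Mathematics subject classification 2010:} 46E35 (Sobolev spaces), 28A78 (Hausdorff measures), 93C20 (Systems governed by partial differential equations)\par}

\tableofcontents

\section{Introduction}

On a smooth bounded domain $\Omega\subseteq\R^n$ the usual space for boundary controls and observations is $L_2(\partial\Omega)$. If $N$ is a smooth extension of the outer unit normal, the inner product of this space can be written as a volume integral,
\begin{equation}\label{eq:gauss}
\int_{\partial\Omega}f^*g\dd S=\int_\Omega\dive(f^*gN)\qquad(f,g\in H^1(\Omega)).
\end{equation}
The right-hand side makes sense on any open set, as long as $N$ and $\dive N$ are bounded. Picard, Trostorff and Waurick \cite[Section 5]{PTW} take it as the definition of the inner product of their control space $U$. For this they assume that it is positive definite modulo $H_0^1(\Omega)$. We call such an $N$ a \emph{normal field}. Which open sets have a normal field, and can the surface integral in \eqref{eq:gauss} be recovered on them?

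We answer both questions for $n\geq2$. A normal field exists if and only if, at quasi-every boundary point, the complement of $\Omega$ passes Wiener's test with sets of zero area disregarded. Whenever one exists, there is also one with
\[
\int_\Omega\dive(f^*gN)=\int_\Gamma f^*g\,\beta\dd S\qquad(f,g\in H^1(\Omega)\cap C(\overline\Omega)).
\]
Here $S$ is the $(n-1)$-dimensional Hausdorff measure, $\beta>0$ is bounded, and $\Gamma\subseteq\partial\Omega$ has finite, even arbitrarily small, area. The weight $\beta$ plays the role of the normal component of $N$; we do not claim that it can be made constant. The result applies, for instance, to the von Koch snowflake and to Jordan domains whose boundary has positive Lebesgue measure.

Surface integrals on rough boundaries are commonly obtained under a finiteness assumption. Arendt and ter Elst \cite{AtE} study $L_2$-traces when $S(\partial\Omega)<\infty$. The closest result known to us is due to Chen, Li and Torres \cite{CLT}. They represent the normal trace of every bounded divergence-measure field by a bounded density, provided $\Omega$ is bounded and the boundary points at which $\Omega$ does not have density zero form a set of finite area. We need only one field, but it has to detect all boundary data, and the area of $\partial\Omega$ need not be $\sigma$-finite. Without finiteness assumptions, normal traces are treated as functionals on Lipschitz functions, see \cite{Irving} and the references therein. Traces on arbitrary bounded open sets are constructed in \cite{EGMV,EGMO} along straight segments, with one boundary measure for each direction in place of $S$.

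In the whole space one could select a subset of finite area by a theorem of Besicovitch and write its surface measure as the divergence of a bounded field (cf.\ \cite{PT}). Inside $\Omega$, however, the flow towards this subset may be intercepted by the rest of the boundary. Our main step shows, for every open set, that sufficiently many sets of finite area can nevertheless be reached. It resembles Wolff's theorem that planar harmonic measure lives on a set of $\sigma$-finite length \cite{Wolff1}, but it holds in all dimensions, while the analogue for harmonic measure fails in $\R^3$ \cite{Wolff2}. The proof uses a degenerate energy of the kind known from congested transport \cite{BCS}, a discrete form of De Giorgi's density estimates, and pencils of curves as in \cite{Semmes}. The passage to the Wiener condition follows the established pattern of stability theorems for Sobolev spaces. See \cite{AH} and in particular Hedberg and Kilpel\"ainen \cite{HK}, who characterize the identity $W^{1,p}\cap\bigcap_{q<p}W_0^{1,q}=W_0^{1,p}$.

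Section \ref{sec:pre} recalls the space $U$ and relates vector fields to functionals on $W^{1,1}(\Omega)$. Section \ref{sec:area} contains the results valid for all open sets (Theorems \ref{thm:test} and \ref{thm:flux}). In Section \ref{sec:normal} we characterize the existence of normal fields (Theorem \ref{thm:main}), identify $U$ and give examples. The last section treats a control problem for acoustic waves.

\section{Preliminaries}\label{sec:pre}

Throughout, $\Omega\subseteq\R^n$ is open and $n\geq2$. We call $S(E)$ the \emph{area} of $E$. Distances in $\R^n$ refer to the maximum norm, and $Q(x,r):=x+[-r,r]^n$. For $0<\rho\leq\infty$ let $S_\rho(E)$ be the infimum of $\sum_ir_i^{n-1}$ over all countable covers of $E$ by cubes $Q(x_i,r_i)$ with $r_i\leq\rho$. Then $\lim_{\rho\to0}S_\rho$ is comparable to $S$.

As in \cite{PTW}, $\BD(\grad)$ and $\BD(\dive)$ denote the orthogonal complements of the test functions in $H^1(\Omega)$ and in the graph space of $\dive$, respectively. Every $f\in\BD(\grad)$ satisfies $\dive\grad f=f$, and $\grad f\in\BD(\dive)$.

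\begin{defn}[{cf.\ \cite[Section 5]{PTW}}]
Let $N\in L_\infty(\Omega;\R)^n$ with $\dive N\in L_\infty(\Omega)$. For $f,g\in\BD(\grad)$ let $\nu f$ be the orthogonal projection of $fN$ onto $\BD(\dive)$, and set
\[
\langle f|g\rangle_U:=\tfrac12\left(\langle\nu f|\grad g\rangle_{\BD(\dive)}+\langle\grad f|\nu g\rangle_{\BD(\dive)}\right).
\]
We call $N$ a \emph{normal field} if $\langle f|f\rangle_U>0$ for all $f\neq0$. In this case $U$ is the completion of $\BD(\grad)$ for this inner product.\footnote{In \cite{PTW} the functions have $n$ components. This gives $n$ orthogonal copies of our $U$ and the same condition on $N$.}
\end{defn}

\begin{rem}\label{rem:form}
For $w\in W^{1,1}(\Omega)$ put
\[
\ell_N(w):=\int_\Omega\dive(wN)=\int_\Omega(w\dive N+N\cdot\nabla w).
\]
Since $\dive\grad$ is the identity on $\BD(\grad)$, we have $\langle f|g\rangle_U=\ell_N(f^*g)$. The right-hand side is a bounded form on $H^1(\Omega)$, which vanishes if $f$ or $g$ lies in $H_0^1(\Omega)$. Hence $N$ is a normal field if and only if $\ell_N(|f|^2)>0$ for all $f\in H^1(\Omega)\setminus H_0^1(\Omega)$.
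\end{rem}

\begin{defn}
Let $W:=W^{1,1}(\Omega;\R)$ with norm $\|w\|:=\int_\Omega(|w|+|\nabla w|)$. For a closed set $L\subseteq\partial\Omega$ let $W_L$ be the closure in $W$ of the functions vanishing in a neighbourhood of $L$. Thus $W_0:=W_{\partial\Omega}$ is the real space $W_0^{1,1}(\Omega)$. A \emph{flux} is a bounded linear functional on $W$ which vanishes on $W_0$ and is non-negative on $W_+:=\{w\in W\,|\,w\geq0\}$.
\end{defn}

\begin{rem}\label{rem:ideal}
\begin{enumerate}[(a)]
\item Each $W_L$ is an ideal: if $v\in W$, $w\in W_L$ and $|v|\leq|w|$, then $v\in W_L$. Indeed, if $w_k\to w$, then $\max\{-|w_k|,\min\{v,|w_k|\}\}\to v$, because the lattice operations are continuous in $W$.
\item Let $O$ be open and $v\in W^{1,1}(O)$. Take a locally finite partition of unity $(\psi_i)_i$ in $C_c^\infty(O)$ and sufficiently narrow mollifiers $\varphi_i$. Then $\tilde v:=\sum_i\psi_i(\varphi_i*v)$ is smooth in $O$, we have $\tilde v-v\in W_0^{1,1}(O)$, and $\tilde v(y)$ is a weighted mean of $v$ over $Q(y,\frac12\min\{1,\dist(y,O^c)\})$.
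\end{enumerate}
\end{rem}

\begin{lem}\label{lem:flux}
Let $\ell$ be a flux. Then $\ell=\ell_N$ for a bounded field $N$ with bounded divergence. There are a Radon measure $\mu$ on $\partial\Omega$, with $\mu\leq CS$ for some $C$, and a positive linear map $\tau\colon W\to L_1(\mu)$ such that
\[
\ell(\phi)=\int\phi\dd\mu,\qquad\ell(\phi w)=\int\phi\,\tau w\dd\mu,\qquad\ell(w)=\int\tau w\dd\mu
\]
for $\phi\in C_c^\infty(\R^n)$ and $w\in W$. If $G\subseteq\R^n$ is open and $a\leq w\leq b$ on $G\cap\Omega$, then $a\leq\tau w\leq b$ on $G$. In particular, $\tau w=w|_{\partial\Omega}$ for $w\in W\cap C(\overline\Omega)$.
\end{lem}

\begin{proof}
By the Hahn--Banach theorem, $\ell(w)=\int_\Omega(gw+N\cdot\nabla w)$ with bounded $g$ and $N$. Since $\ell$ vanishes on test functions, $g=\dive N$.

Let $w\in W_+$. The maps $\phi\mapsto\ell(\phi)$ and $\phi\mapsto\ell(\phi w)$ are positive distributions supported in $\partial\Omega$, hence measures $\mu$ and $\mu_w$. Cut-off functions show that $\mu_w$ has mass $\ell(w)$ and that $r^{1-n}\mu(Q(x,r))$ is bounded for $r\leq1$. The latter gives $\mu\leq CS$. We have $\mu_{\min\{w,k\}}\leq k\mu$, and the mass of $\mu_w-\mu_{\min\{w,k\}}$ tends to zero as $k\to\infty$. So $\mu_w$ has a density $\tau w$ with respect to $\mu$, and $\tau$ extends linearly to $W$. The bounds on $\tau w$ follow by applying $\ell$ to $\phi(w-a)$ and $\phi(b-w)$ with $0\leq\phi\in C_c^\infty(G)$.
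\end{proof}

We call $\mu$ the \emph{boundary measure} and $\tau$ the \emph{mean trace} of $\ell$. On a slit, $\tau$ averages the values from the two sides. Note that $\mu\leq CS$ does not provide a density of $\mu$ with respect to $S$, since $S$ need not be $\sigma$-finite on $\partial\Omega$.

\section{Boundary Sets of Finite Area}\label{sec:area}

In this section we construct fluxes which live on sets of finite area. The idea is to let a flow of bounded intensity leave the domain as early as possible. Such a flow passes close to a part of the boundary only if that part already absorbs a definite amount per unit area. So either the outflow is concentrated on a set of finite area, or it is reached through almost unobstructed regions, in which it can be redirected to such a set.

We begin with flows on the lattice $\Z^n$ with its nearest-neighbour edges. Let $\mathcal K\subseteq\mathcal D\subseteq\Z^n$ be finite and $T>0$. Let $\Phi$ be the even convex $C^1$-function with $\Phi(0)=0$ and $\Phi'(s)=\min\{(s-1)^+,1\}$ for $s\geq0$. We choose a minimizer $u$ of
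\[
\sum_{\text{edges }pq}\Phi(u_p-u_q)\quad\text{subject to}\quad u=T\text{ on }\mathcal K,\quad u=0\text{ outside }\mathcal D.
\]
By truncation, a minimizer with $0\leq u\leq T$ exists. The flow from $p$ to a neighbour $q$ is $j_{pq}:=\Phi'(u_p-u_q)=-j_{qp}$. It satisfies
\begin{equation}\label{eq:j}
|j_{pq}|\leq1,\qquad j_{pq}>0\ \Rightarrow\ u_p>u_q+1,\qquad u_p\geq u_q+2\ \Rightarrow\ j_{pq}=1.
\end{equation}
By minimality the net outflow vanishes on $\mathcal D\setminus\mathcal K$. Thus $\sum_qj_{pq}=g_p-m_p$, where $g\geq0$ lives on $\mathcal K$ and $m\geq0$ lives on the points outside $\mathcal D$ having a neighbour in $\mathcal D$. We regard $g$ and $m$ as measures. They have equal mass, and summation by parts gives
\begin{equation}\label{eq:mass}
T\,m(\Z^n)=\sum_{\text{edges }pq}j_{pq}(u_p-u_q)\geq\sum_{\text{edges }pq}(|u_p-u_q|-2)^+.
\end{equation}
By \eqref{eq:j} the flow has no cycles. It is therefore a finite sum of positively weighted paths which follow the flow from $\mathcal K$ to $\Z^n\setminus\mathcal D$ (cf.\ \cite[Chapter I]{FF}). The paths ending at $q$ have total weight $m_q$, and $u$ drops by more than $1$ at each step of a path.

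\begin{lem}\label{lem:lattice}
There are an integer $A\geq5$ and $\eps_0>0$, depending only on $n$, with the following property. Let $R\geq1$ be an integer and let $y,z\in\Z^n$ satisfy
\[
y\in Q(z,R),\qquad u_z=0,\qquad u_y\geq AR,\qquad Q(y,R)\cap\mathcal K=\emptyset.
\]
Then $m(Q(z,r))\geq\eps_0r^{n-1}$ for some integer $1\leq r\leq AR$.
\end{lem}

\begin{proof}
Suppose that $m(Q(z,r))<\eps_0r^{n-1}$ for all these $r$. For $1\leq r\leq R$ let
\[
E_r:=\{p\in\Z^n\cap Q(z,r-1)\,|\,u_p\leq2(r-1)\},\qquad V_r:=\#E_r.
\]
Then $V_1=1$. Let $r<R$, and consider the edges from some $p\in E_r$ to some $q\notin E_r$. At most $2n(V_{r+1}-V_r)$ of them have $q\in E_{r+1}$. For all others $u_q>2r\geq u_p+2$, so each of them carries one unit of flow into $E_r$. The net inflow into $E_r$ is at most $m(E_r)$. Hence there are at most $m(E_r)+2n(V_{r+1}-V_r)$ edges of the second kind. The isoperimetric inequality, applied to the union of the unit cubes centred in $E_r$, yields
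\begin{equation}\label{eq:growth}
V_r^{(n-1)/n}\leq\eps_0r^{n-1}+4n(V_{r+1}-V_r).
\end{equation}
Put $\kappa:=n^{-2}2^{-n-2}$ and require $\eps_0\leq\kappa^{n-1}/2$. If $V_r\geq(\kappa r)^n$, then \eqref{eq:growth} gives
\[
V_{r+1}\geq(\kappa r)^n+\frac{(\kappa r)^{n-1}}{8n}\geq\kappa^n(r+1)^n.
\]
So $\#E_R\geq(\kappa R)^n$. The same argument applies to
\[
E_r':=\{p\in\Z^n\cap Q(y,r-1)\,|\,u_p\geq u_y-2(r-1)\}.
\]
Here the edges of the second kind carry one unit out of $E_r'$, and the net outflow is at most $0$ because $E_r'\cap\mathcal K=\emptyset$. Thus $\#E_R'\geq(\kappa R)^n$.

Both $E_R$ and $E_R'$ lie in $Q:=Q(z,2R)$. By the relative isoperimetric inequality in a cube there is $\kappa_1=\kappa_1(n)>0$ such that, for each $s\in[2R,(A-2)R]$, at least $2\kappa_1R^{n-1}$ edges in $Q$ join $\{u>s\}$ to $\{u\leq s\}$. The cube $Q$ contains at most $n(5R)^n$ edges, and an edge with $|u_p-u_q|<2$ is counted only for an interval of levels $s$ of length less than $2$. Fix $A$ with $2n5^n/(A-4)\leq\kappa_1$. Averaging over $s$, we find a level which is crossed in $Q$ by at least $\kappa_1R^{n-1}$ edges carrying one unit of flow each.

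A path crosses this level at most once, and afterwards makes at most $s\leq(A-2)R$ steps. Consequently $m(Q(z,AR))\geq\kappa_1R^{n-1}$. This is a contradiction if we also require $\eps_0\leq\kappa_1A^{1-n}$.
\end{proof}

Next we let the mesh size tend to zero. We set $c:=1/(2A)$ and $\eps_1:=2^{-n}\eps_0$.

\begin{lem}\label{lem:limit}
Let $O\subseteq\R^n$ be open and bounded, $K\subseteq O$ compact, and $t,\eta>0$. Assume that
\begin{equation}\label{eq:lower}
\int(|\nabla v|-2n/t)^+\geq\eta
\end{equation}
for all Lipschitz functions $0\leq v\leq1$ with compact support in $O$ and $v=1$ on $K$. Then there are a finite measure $\mu$ on $\partial O$ and constants $s_0,C_1>0$ such that the following holds, with $C_0$ depending only on $n$.
\begin{enumerate}[(a)]
\item $\mu(\R^n)\geq\eta$, $\mu\leq C_0S$, and $\dist(\cdot,K)\leq t$ on $\spt\mu$.
\item If $L$ is compact, $0\leq v\in W^{1,1}(O)$ and $v\geq1$ in $O$ near $L$, then $\mu(L)\leq C_1\|v\|_{W^{1,1}(O)}$.
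\item For each $x\in\spt\mu$ there is a $1$-Lipschitz curve $\gamma\colon[0,s_0]\to\R^n$ with $\gamma(0)=x$ and the following property. If $0<\rho\leq s\leq s_0$ and a compact set $M\subseteq Q(\gamma(s),cs)\setminus O$ satisfies
\begin{equation}\label{eq:light}
\mu(Q(z,r))\leq\eps_1r^{n-1}\qquad(z\in M,\ \rho\leq r\leq2s),
\end{equation}
then $S_{5\rho}(M)\leq C_0\,\mu(\{\dist(\cdot,M)\leq\rho\})$.
\end{enumerate}
\end{lem}

\begin{proof}
For small $h>0$ we apply the lattice construction with
\[
\mathcal D=\{p\,|\,Q(hp,3h)\subseteq O\},\qquad\mathcal K=\{p\,|\,\dist(hp,K)\leq h\},\qquad T=t/h.
\]
Let $\mu_h$ be obtained by spreading the mass $h^{n-1}m_p$ uniformly over $Q(hp,h/2)$ for every $p$. It lives in $O$, within distance $4h$ of $O^c$.

Let $v\in W^{1,1}(O)$ vanish on a fixed neighbourhood of $K$, and let $v_p$ be its mean over $Q(hp,h/2)$. Every edge carrying flow has an endpoint in $\mathcal D$, so for small $h$
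\begin{equation}\label{eq:trace}
\int v\dd\mu_h=h^{n-1}\sum_{j_{pq}>0}j_{pq}(v_q-v_p)\leq\sum_{i=1}^n\int_O|\partial_iv|.
\end{equation}
Fix $\chi\in C_c^\infty(O)$ with $\chi=1$ near $K$. For small $h$ it vanishes on $\spt\mu_h$. Applying \eqref{eq:trace} to $(1-\chi)v$, we get $\int v\dd\mu_h\leq C_1\|v\|_{W^{1,1}(O)}$ for all $v\in W^{1,1}(O)$. In particular the masses are bounded, and along a sequence $h\to0$ the measures $\mu_h$ converge weakly to a measure $\mu$ on $\partial O$. Assertion (b) follows by lower semicontinuity on open sets.

Cut-off functions of small cubes in \eqref{eq:trace} give $\mu\leq C_0S$. The claim on the support holds because each path has at most $T$ steps. To estimate the mass, let $v$ be the multilinear interpolation of the values $v(hp)=u_p/T$. It is admissible in \eqref{eq:lower}. On each cell, $\partial_iv$ is a convex combination of the numbers $(u_q-u_p)/t$ belonging to the edges of that cell in direction $i$. Convexity and \eqref{eq:mass} give
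\[
\eta\leq\sum_{i=1}^n\int(|\partial_iv|-2/t)^+\leq\frac{h^n}{t}\sum_{\text{edges }pq}(|u_p-u_q|-2)^+\leq\mu_h(\R^n).
\]
This proves (a).

For (c) let $s_0:=\frac14\dist(K,O^c)$ and $x\in\spt\mu$. For each $h$ choose a path of the flow, numbered backwards from its end as $p_0,p_1,\ldots$, such that $hp_0\to x$. Then $u_{p_k}\geq k$, and for small $h$ the path has more than $2s_0/h$ steps. Along a subsequence, the polygons $kh\mapsto hp_k$ converge uniformly on $[0,s_0]$ to a $1$-Lipschitz curve $\gamma$.

Let $s,\rho,M$ be as in (c). Put $y:=p_{\lfloor s/h\rfloor}$ and $R:=\lfloor s/(Ah)\rfloor$. For $z\in M$ let $z'$ be a lattice point nearest to $z/h$. Then $z'\notin\mathcal D$. For small $h$, uniformly in $z$, Lemma \ref{lem:lattice} applies to $y,z',R$. Multiplying the resulting radius by $2h$, we obtain $0<r_h(z)\leq2s$ with
\[
\mu_h(Q(z,r_h(z)))\geq2\eps_1r_h(z)^{n-1}.
\]
If $r_h(z_h)\geq\rho$ for arbitrarily small $h$ and some $z_h\in M$, a limit point of $(z_h,r_h(z_h))$ would violate \eqref{eq:light}. Hence, for small $h$, all these radii are less than $\rho$. The $5r$-covering theorem gives
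\[
S_{5\rho}(M)\leq\frac{5^{n-1}}{2\eps_1}\,\mu_h(\{\dist(\cdot,M)\leq\rho\}),
\]
and (c) follows by upper semicontinuity on closed sets.
\end{proof}

The next lemma shows that obstacles of summable size can be avoided.

\begin{lem}\label{lem:pencil}
Let $O$ be open, $v\in C^1(O)$, $0<\theta\leq1$, and let $\gamma\colon[0,s_0]\to\R^n$ be $1$-Lipschitz. Put $s_k:=(1-\theta/2)^ks_0$ and $Q_k:=Q(\gamma(s_k),\theta s_k)$. If
\[
\sum_ks_k^{1-n}\left(S_\infty(Q_k\setminus O)+\int_{Q_k\cap O}|\nabla v|\right)<\infty,
\]
then $v$ is bounded along some curve in $O$ tending to $\gamma(0)$.
\end{lem}

\begin{proof}
Choose $\xi$ uniformly at random in $Q(0,\theta/2)$ and consider the $2$-Lipschitz curve $\gamma_\xi(s):=\gamma(s)+s\xi$. For $s\in I_k:=[s_{k+1},s_k]$ the point $\gamma_\xi(s)$ lies in $Q_k$, and its distribution has density at most $Cs_k^{-n}$, with $C=C(n,\theta)$. Hence the expectation of $\int_{I_k}(\mathbf 1_O|\nabla v|)(\gamma_\xi(s))\dd s$ is at most $Cs_k^{1-n}\int_{Q_k\cap O}|\nabla v|$.

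Let $r\leq s_k$ and choose an $r$-dense set of at most $2s_k/r$ times in $I_k$. If $\gamma_\xi[I_k]$ meets $Q(z,r)$, then $\gamma_\xi(s)\in Q(z,3r)$ at one of these times. This has probability at most $C'(r/s_k)^{n-1}$, a bound which is trivial for $r>s_k$. So $\gamma_\xi[I_k]$ meets $O^c$ with probability at most $C's_k^{1-n}S_\infty(Q_k\setminus O)$.

Both bounds are summable in $k$. Thus, almost surely, $\gamma_\xi(s)\in O$ for all small $s>0$, and $|\nabla v|$ is integrable along this part of the curve.
\end{proof}

We can now prove the central result.

\begin{thm}\label{thm:test}
For every open set $\Omega\subseteq\R^n$ we have
\[
W_0=\bigcap\{W_L\,|\,L\subseteq\partial\Omega\text{ compact},\ S(L)<\infty\}.
\]
\end{thm}

\begin{proof}
The intersection is a closed ideal containing $W_0$. Suppose it contains some $w\notin W_0$. By Remark \ref{rem:ideal} we may assume that $0\leq w\leq1$, that $w$ vanishes outside a bounded set, and that $w$ is smooth in $\Omega$.

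\emph{Step 1: a flow reaching $\partial\Omega$.} Choose $b>0$ such that $\hat w:=(w-b)^+\notin W_0$, and let $2\eta$ be the distance of $\hat w$ from $W_0$. By the coarea formula there is $a\in(0,b)$ with $S(\{w=a\})<\infty$. The set $O:=\{w>a\}\subseteq\Omega$ is open and bounded, and $\partial O\subseteq\partial\Omega\cup\{w=a\}$. With $d:=\dist(\cdot,\Omega^c)$ we fix $t>0$ such that
\begin{equation}\label{eq:t}
C_0\,S(\{w=a\}\cap\{d\leq2t\})<\eta.
\end{equation}
For $0<\delta<t$ the set $K:=\{w\geq b\}\cap\{\delta\leq d\leq t\}$ is a compact subset of $O$. Let $v$ be a function as in \eqref{eq:lower}. Then $z:=\hat w(1-v)\mathbf 1_{\{d<t\}}$ vanishes on $\{d\geq\delta\}$ and hence lies in $W$. Moreover, $\hat w-z$ has compact support in $\Omega$. Therefore
\[
2\eta\leq\|z\|\leq\int_{O\cap\{d<\delta\}}\left(\hat w+|\nabla\hat w|+\frac{2n}t\right)+\int(|\nabla v|-2n/t)^+.
\]
We fix $\delta$ so small that the first integral is at most $\eta$. Then \eqref{eq:lower} holds. Let $\mu$ be given by Lemma \ref{lem:limit}. By part (a) and \eqref{eq:t} we have $\mu(\Omega)<\eta$, and so $\mu(\partial\Omega)>0$.

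\emph{Step 2: a set of zero density.} Let $L\subseteq\partial\Omega$ be compact with $S(L)<\infty$. Since $w\in W_L$, there are $w_k\in W$ vanishing near $L$ with $\|w-w_k\|\leq2^{-k}a$. The functions $v_k:=|w-w_k|/a$ satisfy
\begin{equation}\label{eq:vk}
v_k\geq0,\qquad v_k\geq1\text{ in }O\text{ near }L,\qquad\|v_k\|\leq2^{-k}.
\end{equation}
Lemma \ref{lem:limit}(b) gives $\mu(L)=0$. So $\mu$ vanishes on all Borel subsets of $\partial\Omega$ of finite area. By the $5r$-covering theorem, the set where $\limsup_{r\to0}r^{1-n}\mu(Q(x,r))$ exceeds a given positive number has finite area. Thus this upper density vanishes $\mu$-almost everywhere on $\partial\Omega$. Egorov's theorem provides a compact set $Z\subseteq\partial\Omega$ with $\mu(Z)>0$ and
\begin{equation}\label{eq:zero}
\sup_{z\in Z}r^{1-n}\mu(Q(z,r))\to0\qquad(r\to0).
\end{equation}
We replace $Z$ by the support of $\mu|_Z$. Then every non-empty relatively open subset of $Z$ has positive $\mu$-measure, and hence infinite area.

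\emph{Step 3: choice of a point.} By Besicovitch's theorem \cite[Theorem 5.4]{Falconer}, the closed set $Z$ of infinite area contains a compact set $L$ with $0<S(L)<\infty$ and $S(L\cap Q(y,r))\leq Cr^{n-1}$ for all $y$ and $r$. We sum the functions \eqref{eq:vk} belonging to this $L$ and apply Remark \ref{rem:ideal}(b) in $O$. This gives a smooth $v\in W^{1,1}(O)$ with
\begin{equation}\label{eq:blow}
v(y)\to\infty\quad\text{as }\dist(y,L)\to0,\ y\in O.
\end{equation}
Let $\lambda$ be the finite measure $\mu+\mathbf 1_O|\nabla v|\dd y$. Put $d_Z:=\dist(\cdot,Z)$ and
\[
\Lambda(x):=\{y\notin Z\,|\,x\in Q(y,4d_Z(y)/c)\}.
\]
By Fubini's theorem,
\[
\int_L\int_{\Lambda(x)}d_Z^{1-n}\dd\lambda\dd S(x)=\int_{Z^c}d_Z(y)^{1-n}S\big(L\cap Q(y,4d_Z(y)/c)\big)\dd\lambda(y)<\infty.
\]
We fix $x\in L$ with $\int_{\Lambda(x)}d_Z^{1-n}\dd\lambda<\infty$, and let $\gamma$ be the curve from Lemma \ref{lem:limit}(c) starting at $x$.

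\emph{Step 4: the obstacles along $\gamma$ are summable.} We use Lemma \ref{lem:limit}(c) twice, for all sufficiently small $s$. First let $M=Z\cap Q(\gamma(s),cs)$. By \eqref{eq:zero}, condition \eqref{eq:light} holds for every $\rho\in(0,s]$. Letting $\rho\to0$ we get $S(M)<\infty$. Hence $Z$ does not meet the interior of this cube, that is, $d_Z(\gamma(s))\geq cs$. Consequently the points $y$ of $Q^s:=Q(\gamma(s),cs/2)$ satisfy
\begin{equation}\label{eq:cone}
cs/2\leq d_Z(y)\leq\dist(y,x)\leq2s,
\end{equation}
and in particular $Q^s\subseteq\Lambda(x)$.

Secondly, let $M=Q(\gamma(s),cs/4)\setminus O$ and $\rho=cs/4$. All cubes occurring in \eqref{eq:light} lie in $Q(x,4s)$, which has measure $o(s^{n-1})$ by \eqref{eq:zero}. So \eqref{eq:light} holds again, and
\[
S_\infty\big(Q(\gamma(s),cs/4)\setminus O\big)\leq C_0\,\mu(Q^s).
\]
Let $s_k$ be as in Lemma \ref{lem:pencil} with $\theta=c/4$. By \eqref{eq:cone} the cubes $Q^{s_k}$ have bounded overlap, and for large $k_0$
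\[
\sum_{k\geq k_0}s_k^{1-n}\lambda(Q^{s_k})\leq C\int_{\Lambda(x)}d_Z^{1-n}\dd\lambda<\infty.
\]
Thus Lemma \ref{lem:pencil} applies, and $v$ is bounded along a curve in $O$ tending to $x\in L$. This contradicts \eqref{eq:blow}.
\end{proof}

By duality we obtain a Gauss formula which detects all boundary values.

\begin{thm}\label{thm:flux}
For every open set $\Omega\subseteq\R^n$ there are a flux $\ell_N$, a Borel set $\Gamma\subseteq\partial\Omega$ of $\sigma$-finite area and a bounded $S$-integrable function $\beta\colon\Gamma\to(0,\infty)$ such that the boundary measure of $\ell_N$ is $\beta S|_\Gamma$ and, for all $w\in W$,
\[
\int_\Omega\dive(wN)=\int_\Gamma\tau w\,\beta\dd S,\qquad w\in W_0\iff\tau|w|=0.
\]
\end{thm}

\begin{proof}
Let $w\in W_+\setminus W_0$. By Theorem \ref{thm:test}, $w\notin W_L$ for some compact $L\subseteq\partial\Omega$ of finite area. We claim that $-w$ is not in the closure of the convex cone $W_++W_L$. Otherwise $e_k:=w+p_k+z_k\to0$ for some $p_k\in W_+$ and $z_k\in W_L$. Then $(w-e_k)^+\leq|z_k|$, so $(w-e_k)^+\in W_L$, and in the limit $w\in W_L$.

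The Hahn--Banach theorem now gives a flux which vanishes on $W_L$ and is positive at $w$. Its boundary measure is supported in $L$. Since $W$ is separable, there are countably many such fluxes $\ell_k$, with boundary measures $\mu_k$, such that the open sets $\{\ell_k>0\}$ cover $W_+\setminus W_0$. Choose $c_k>0$ with $\sum_kc_k(\|\ell_k\|+\mu_k(\R^n))<\infty$. The flux $\sum_kc_k\ell_k$ is strictly positive on $W_+\setminus W_0$. Its boundary measure is finite and lives on a set of $\sigma$-finite area. The assertions follow from Lemma \ref{lem:flux} and the Radon--Nikodym theorem.
\end{proof}

\section{Normal Fields and Control Spaces}\label{sec:normal}

We now return to the Hilbert space setting. First we collect the required potential theory. Sobolev functions on $\R^n$ are always evaluated at their Lebesgue points, and $B(x,r)$ denotes the open Euclidean ball.

\begin{defn}
For $E\subseteq\R^n$ let $\capa E$ be the infimum of $\|\psi\|_{H^1(\R^n)}^2$ over all real $\psi$ with $\psi\geq1$ near $E$. \emph{Quasi-everywhere} (q.e.) means outside a set of capacity zero. The set $E$ is \emph{thick} at $x$ if $\int_0^1\capa(E\cap B(x,r))\,r^{1-n}\dd r=\infty$. Furthermore we set
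\[
\capa_SE:=\inf\{\capa(E\setminus Z)\,|\,S(Z)=0\}.
\]
\end{defn}

\begin{rem}\label{rem:pot}
\begin{enumerate}[(a)]
\item We use the following facts from \cite[Chapters 5, 6 and 9]{AH}. Sets of capacity zero have Hausdorff dimension at most $n-2$. Every set is thick at quasi-every one of its points (Kellogg property). A real $f\in H^1(\R^n)$ has Lebesgue points q.e., and $\capa E\leq\|f\|_{H^1}^2$ if $f\geq1$ q.e.\ on $E$. For quasi-every $x$, none of the sets $\{|f-f(x)|\geq\delta\}$, $\delta>0$, is thick at $x$ (fine continuity). Finally, $f$ is the zero extension of an element of $H_0^1(\Omega)$ if and only if $f=0$ q.e.\ on $\Omega^c$.
\item A real $w\in W^{1,1}(\R^n)$ is the zero extension of an element of $W_0$ if and only if $w=0$ $S$-a.e.\ on $\Omega^c$. We recall the standard argument. The $W^{1,1}$-capacity has the same null sets as $S$, and $w$ is quasicontinuous for it \cite[Sections 4.8 and 5.6.3]{EG}. Necessity holds since convergent sequences have subsequences converging outside a null set of this capacity. For sufficiency we may assume that $0\leq w\leq1$ has compact support. Quasicontinuity gives $\psi_k\geq0$ with $\psi_k\to0$ in $W^{1,1}(\R^n)$ such that $(w-1/k-\psi_k)^+$ vanishes near $\Omega^c$, and these functions tend to $w$.
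\end{enumerate}
\end{rem}

\begin{thm}\label{thm:main}
Let $\Omega\subseteq\R^n$ be open, $n\geq2$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\Omega$ has a normal field.
\item For every $\eps>0$ there is a normal field $N$ such that $\ell_N$ is a flux with boundary measure $\beta S|_\Gamma$, where $\Gamma\subseteq\partial\Omega$ is a Borel set with $S(\Gamma)<\eps$ and $\beta\colon\Gamma\to(0,\infty)$ is bounded.
\item $H^1(\Omega)\cap W_0^{1,1}(\Omega)\subseteq H_0^1(\Omega)$.
\item For quasi-every $x\in\partial\Omega$,
\[
\int_0^1\frac{\capa_S(B(x,r)\setminus\Omega)}{r^{n-2}}\,\frac{\mathrm dr}r=\infty.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (ii) implies (i).

(i)$\Rightarrow$(iii). Let $f\in H^1(\Omega)\cap W_0$ and $g:=\min\{f^\pm,k\}$. Then $g^2\leq k|f|$, so $g^2\in W_0$ and $\ell_N(g^2)=0$. By Remark \ref{rem:form}, $g\in H_0^1(\Omega)$. Now let $k\to\infty$.

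(iii)$\Rightarrow$(ii). For $f\in H^1(\Omega)$ put $\Theta(f):=\min\{|f|^2,1\}\in W_+$. If $\Theta(f)\in W_0$, then $f\in H_0^1(\Omega)$. Indeed, let $g$ be one of the functions $(\operatorname{Re}f)^\pm$, $(\operatorname{Im}f)^\pm$. Then $g_k:=\min\{(g-1/k)^+,k\}$ belongs to $H^1(\Omega)\cap W$ and is at most $k^3\Theta(f)$. So $g_k\in H_0^1(\Omega)$ by (iii), and $g_k\to g$ in $H^1(\Omega)$.

Let $\ell$ be the flux from Theorem \ref{thm:flux}, with finite boundary measure $\mu$, density $\beta$ and mean trace $\tau$. We have just shown that $\tau\Theta(f)\neq0$ for $f\in\BD(\grad)\setminus\{0\}$. It remains to reduce the area of the set carrying $\mu$.

The map $f\mapsto\tau\Theta(f)\in L_1(\mu)$ takes weakly convergent sequences to convergent ones. To see this, let $f_k\rightharpoonup f$ in $H^1(\Omega)$. The functions $|f_k-f|$ are bounded in $H^1(\Omega)$ and tend to zero in $L_{2,\mathrm{loc}}(\Omega)$, hence weakly in $H^1(\Omega)$. For $0\leq\phi\in C_c^\infty(\R^n)$ the functional $\ell(\phi\,\cdot)$ is bounded on $H^1(\Omega;\R)$, and so
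\[
\int\phi\,|\tau\Theta(f_k)-\tau\Theta(f)|\dd\mu\leq2\,\ell(\phi|f_k-f|)\to0.
\]
Since $0\leq\tau\Theta\leq1$ and $\mu$ is finite, convergence in $L_1(\mu)$ follows.

Write $\BD(\grad)\setminus\{0\}$ as a countable union of closed balls. Their images $\mathcal C_1,\mathcal C_2,\ldots$ under $\tau\Theta$ are compact sets of non-negative, non-zero functions in $L_1(\mu)$. Fix $i$. By compactness there is $\delta>0$ such that $G:=\{\beta>\delta\}$ satisfies $\inf_{g\in\mathcal C_i}\int_Gg\dd\mu>0$. As $S(G)<\infty$, we may choose $\theta\in(0,1)$ with $\theta S(G)<2^{-i}\eps$. Since $S$ has no atoms, there are Borel sets $G_k\subseteq G$ with $S(G_k\cap Q)=\theta S(G\cap Q)$ for all half-open dyadic cubes $Q$ of side $2^{-k}$. Then $\mathbf 1_{G_k}\to\theta$ weakly$^*$ in $L_\infty(G,S)$, and therefore
\[
\int_{G_k}g\dd\mu\to\theta\int_Gg\dd\mu\quad\text{uniformly for }g\in\mathcal C_i.
\]
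For large $k$ the set $\Gamma_i:=G_k$ thus satisfies $\int_{\Gamma_i}g\dd\mu>0$ for all $g\in\mathcal C_i$.

Put $\Gamma:=\bigcup_i\Gamma_i$, so that $S(\Gamma)<\eps$. The functional $w\mapsto\int_\Gamma\tau w\dd\mu$ is a flux $\ell_N$ with boundary measure $\beta S|_\Gamma$. For $f\in\BD(\grad)\setminus\{0\}$ we have $\ell_N(|f|^2)\geq\ell_N(\Theta(f))>0$. This proves (ii).

(iii)$\Leftrightarrow$(iv). By Remark \ref{rem:pot}, statement (iii) is equivalent to
\begin{equation}\label{eq:S}
f\in H^1(\R^n;\R),\ f=0\ S\text{-a.e.\ on }\Omega^c\quad\Longrightarrow\quad f=0\text{ q.e.\ on }\Omega^c.
\end{equation}
For one direction apply (iii) to $(|f|-\delta)^+$, $\delta>0$, which lies in $W^{1,1}(\R^n)$. For the other note that the zero extension of an element of $H^1(\Omega)\cap W_0$ lies in $H^1(\R^n)$.

Assume \eqref{eq:S}. Let $B$ be an open ball, $S(Z)=0$, and $\psi\in H^1(\R^n)$ with $\psi\geq1$ near $(B\setminus\Omega)\setminus Z$. Then $\dist(\cdot,B^c)(1-\psi)^+$ vanishes $S$-a.e.\ on $\Omega^c$, hence q.e.\ on $\Omega^c$. So $\psi\geq1$ q.e.\ on $B\setminus\Omega$. It follows that $\capa_S(B\setminus\Omega)=\capa(B\setminus\Omega)$, and the Kellogg property gives (iv).

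Conversely, assume (iv), and let $f$ vanish on $\Omega^c\setminus Z$, where $S(Z)=0$. The set $\Omega^c\setminus Z$ is thick at quasi-every $x\in\partial\Omega$, so $f=0$ q.e.\ on $\partial\Omega$ by fine continuity. In the interior of $\Omega^c$ the function $f$ vanishes identically. This is \eqref{eq:S}.
\end{proof}

\begin{cor}\label{cor:U}
Let $\Omega$ satisfy the conditions of Theorem \ref{thm:main}, and let $N,\Gamma,\beta$ be as in (ii). Assume that $H^1(\Omega)\cap C(\overline\Omega)$ is dense in $H^1(\Omega)$. Then $f\mapsto f|_\Gamma$ extends to a bounded operator
\[
C\colon H^1(\Omega)\to L_2(\Gamma,\beta\dd S)
\]
with kernel $H_0^1(\Omega)$, and $C|_{\BD(\grad)}$ extends to a unitary operator from $U$ onto $L_2(\Gamma,\beta\dd S)$.
\end{cor}

\begin{proof}
By Lemma \ref{lem:flux}, $\int_\Gamma|f|^2\beta\dd S=\ell_N(|f|^2)$ for $f\in H^1(\Omega)\cap C(\overline\Omega)$. So $C$ exists, and $\|Cf\|^2=\ell_N(|f|^2)$ on all of $H^1(\Omega)$. Its range contains the restrictions of $C_c^\infty(\R^n)$ and is therefore dense. Now use Remark \ref{rem:form}.
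\end{proof}

\begin{example}\label{ex:plane}
Let $n=2$, and suppose that quasi-every $x\in\partial\Omega$ lies in a component of $\Omega^c$ with more than one point. This includes all simply connected domains. We verify \eqref{eq:S}. Every small circle about such an $x$ meets $\Omega^c$, and almost every such circle misses a given set of zero length. Thus a function $f$ as in \eqref{eq:S} has a zero on almost every small circle. It is also absolutely continuous on almost every circle, so
\[
r^{-2}\int_{B(x,r)}|f|^2\leq4\pi^2\int_{B(x,r)}|\nabla f|^2\to0\qquad(r\to0).
\]
Hence $f(x)=0$, and $\Omega$ has a normal field. If $\Omega$ is a bounded Jordan domain, the restrictions of smooth functions on $\R^2$ are dense in $H^1(\Omega)$ by \cite{Lewis}. So Corollary \ref{cor:U} applies to every bounded Jordan domain.
\end{example}

\begin{example}\label{ex:cont}
Let $\Omega\subseteq\R^n$ be bounded and locally the subgraph of a continuous function. The usual localization and translation argument shows that every $f\in H^1(\R^n)$ vanishing almost everywhere outside $\Omega$ restricts to an element of $H_0^1(\Omega)$. It also shows that $H^1(\Omega)\cap C(\overline\Omega)$ is dense. So (iii) holds, and Corollary \ref{cor:U} applies.
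\end{example}

\begin{example}
Let $B$ be the unit ball and $E\subseteq B$ relatively closed, with Hausdorff dimension strictly between $n-2$ and $n-1$. Then $S(E)=0<\capa E$. So (iv) fails on $E$, and $\Omega:=B\setminus E$ has no normal field.\footnote{A planar Cantor set is used in the same way for directional traces in \cite[Section 4.2]{EGMO}.} For $n\geq3$ we may take $E=\{r\omega\,|\,\frac12\leq r<1,\ \omega\in E'\}$, where $E'\subseteq\partial B$ is compact with dimension strictly between $n-3$ and $n-2$. Then $\Omega$ is star-shaped.

The other two hypotheses on the domain in \cite[Section 5]{PTW}, Korn's inequality and the closed range of the symmetric gradient $\Grad$, do hold here. Indeed, almost every line in a given direction $\omega$ misses $E$, and $\omega\cdot(\Grad f)\omega=\partial_\omega(\omega\cdot f)$. Hence $\grad$ and $\Grad$ have the same domains on $\Omega$ as on $B$. The positivity hypothesis is therefore not a consequence of the other two.
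\end{example}

\section{A Boundary Control Problem in Acoustics}

In this section we spell out what the construction of \cite{PTW} gives for scalar waves. Let $\Omega$, $\Gamma$, $\beta$ and $C$ be as in Corollary \ref{cor:U}, and identify $U$ with $L_2(\Gamma,\beta\dd S)$. By Examples \ref{ex:plane} and \ref{ex:cont}, $\Omega$ may be any bounded Jordan domain or any bounded domain with continuous boundary. Define
\[
F\colon H^1(\Omega)\subseteq L_2(\Omega)\to L_2(\Omega)^n\oplus U,\qquad Fv:=(-\grad v,Cv).
\]
Testing first with $C_c^\infty(\Omega)$, we see that $(q,w)\in D(F^*)$ if and only if $q\in D(\dive)$ and
\[
\int_\Omega\dive(\phi^*q)=\int_\Gamma(C\phi)^*w\,\beta\dd S\qquad(\phi\in H^1(\Omega)).
\]
In this case $F^*(q,w)=\dive q$. Thus the normal trace of $q$ is the function $\beta w$ on $\Gamma$, and it vanishes on the rest of the boundary. With time derivative $\partial_0$, control $u$ and observation $y$ we consider
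\begin{equation}\label{eq:system}
\begin{aligned}
\partial_0v-F^*(q,w)&=f,&\qquad w+Cv&=-\sqrt2\,u,\\
\partial_0q-\grad v&=0,&\sqrt2\,w+y&=-u.
\end{aligned}
\end{equation}

\begin{thm}
Under the assumptions of Corollary \ref{cor:U} and for sufficiently large $\varrho$, the closure of the operator on the left-hand side of \eqref{eq:system} has a bounded causal inverse in
\[
L_2\big(\R,e^{-2\varrho t}\mathrm dt;\,L_2(\Omega)\oplus L_2(\Omega)^n\oplus U\oplus U\big).
\]
Moreover, $Cv\neq0$ for every eigenfunction $v$ of the Neumann Laplacian.
\end{thm}

\begin{proof}
Since $C$ is bounded on $H^1(\Omega)$, the operator $F$ is closed. So the left-hand side of \eqref{eq:system} has the form $\partial_0M_0+M_1+\mathcal A$ with skew-selfadjoint $\mathcal A$. Here $M_0$ is the projection onto the components $(v,q)$, and $M_1$ acts only on $(w,y)$, with real part at least $1-1/\sqrt2$ there. Thus $\varrho M_0+\operatorname{Re}M_1$ is strictly positive definite, uniformly for $\varrho\geq1$. Under this condition Picard's theorem (\cite{Picard}, see also \cite[Section 2]{PTW}) provides the bounded causal inverse.

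If a Neumann eigenfunction $v$ satisfied $Cv=0$, it would lie in $H_0^1(\Omega)$. Its zero extension would then be an eigenfunction of the Laplacian in $L_2(\R^n)$, which is impossible.
\end{proof}

The two algebraic equations in \eqref{eq:system} give $w=-Cv-\sqrt2\,u=Cv-\sqrt2\,y$. Writing $q_{\mathrm n}$ for the normal trace of $q$, the boundary control and observation equations are therefore
\[
q_{\mathrm n}=-\beta\,(Cv+\sqrt2\,u),\qquad q_{\mathrm n}=\beta\,(Cv-\sqrt2\,y).
\]
They are identities between functions, valid $S$-almost everywhere on the set $\Gamma$ of finite area.

\begin{thebibliography}{99}
\bibitem{AH} D.~R. Adams and L.~I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.
\bibitem{AtE} W.~Arendt and A.~F.~M. ter Elst. The Dirichlet-to-Neumann operator on rough domains. \emph{J. Differential Equations} 251 (2011), 2100--2124.
\bibitem{BCS} L.~Brasco, G.~Carlier and F.~Santambrogio. Congested traffic dynamics, weak flows and very degenerate elliptic equations. \emph{J. Math. Pures Appl.} 93 (2010), 652--671.
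\bibitem{CLT} G.-Q. Chen, Q.~Li and M.~Torres. Traces and extensions of bounded divergence-measure fields on rough open sets. arXiv:1811.00415.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{EGMO} R.~Eymard, T.~Gallou\"et, D.~Maltese and L.~Oger. The omnidirectional trace in $H^1(\Omega)$. arXiv:2605.18056.
\bibitem{EGMV} R.~Eymard, T.~Gallou\"et, D.~Maltese and Y.~Vincent. Trace operator on $H^1(\Omega)$ for general open bounded domains. arXiv:2502.02107.
\bibitem{Falconer} K.~J. Falconer. \emph{The Geometry of Fractal Sets}. Cambridge University Press, 1985.
\bibitem{FF} L.~R. Ford and D.~R. Fulkerson. \emph{Flows in Networks}. Princeton University Press, 1962.
\bibitem{HK} L.~I. Hedberg and T.~Kilpel\"ainen. On the stability of Sobolev spaces with zero boundary values. \emph{Math. Scand.} 85 (1999), 245--258.
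\bibitem{Irving} C.~Irving. On the normal trace space of extended divergence-measure fields. arXiv:2503.09536.
\bibitem{Lewis} J.~L. Lewis. Approximation of Sobolev functions in Jordan domains. \emph{Ark. Mat.} 25 (1987), 255--264.
\bibitem{PT} N.~C. Phuc and M.~Torres. Characterizations of the existence and removable singularities of divergence-measure vector fields. \emph{Indiana Univ. Math. J.} 57 (2008), 1573--1597.
\bibitem{Picard} R.~Picard. A structural observation for linear material laws in classical mathematical physics. \emph{Math. Methods Appl. Sci.} 32 (2009), 1768--1803.
\bibitem{PTW} R.~Picard, S.~Trostorff and M.~Waurick. On a class of boundary control problems. arXiv:1211.3634.
\bibitem{Semmes} S.~Semmes. Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincar\'e inequalities. \emph{Selecta Math.} 2 (1996), 155--295.
\bibitem{Wolff1} T.~H. Wolff. Plane harmonic measures live on sets of $\sigma$-finite length. \emph{Ark. Mat.} 31 (1993), 137--172.
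\bibitem{Wolff2} T.~H. Wolff. Counterexamples with harmonic gradients in $\R^3$. In \emph{Essays on Fourier Analysis in Honor of Elias M. Stein}, Princeton University Press, 1995, 321--384.
\end{thebibliography}

\end{document}
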